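# An Overclustering Threshold for Mutual Information Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks which receive dependent inputs can be trained without labels by maximizing the mutual information between their outputs. The number $K$ of output classes then has to be guessed, and I determine how large it may be. For perceptrons with $N$ inputs and $\alpha N$ examples there is a threshold at $K$ of order $\sqrt N$. Below it the generalization error is $O(\alpha^{-1}\ln\alpha)$ uniformly in $K$, although over-fitting inflates the empirical information by the unbounded amount $(2/\alpha)\ln K$. Above it, for Gaussian inputs and $K\le N^\gamma$ with $\gamma<1$, the error stays away from zero however large $\alpha$ is. The number of examples needed is then $K\sqrt N$ up to logarithmic factors, and constraining the outputs to agree reduces it to $O(N\ln N)$. The upper bounds in this regime extend to general networks and input distributions. All results are rigorous.

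## I. Introduction

A learner without labels needs some other criterion for deciding which features of a signal matter. When signals come in pairs, it can look for the features they share. Becker and Hinton [1] proposed to feed the two signals to two networks and to maximize the mutual information between the outputs. The idea remains in use [2,3], often with many more output classes than the data are thought to contain. This is known as overclustering.

Urbanczik [4] showed that the procedure is consistent for a natural data model, and calculated replica symmetric learning curves for perceptrons with two and three classes. He found slow convergence, and an optimal student with a class of zero width which nevertheless holds a finite fraction of the examples. Since the true number of classes is unknown, he stressed the risk of choosing $K$ too large. He expected convergence to deteriorate with more classes or more powerful networks, and suggested constraining the outputs to agree. How the learning curve actually depends on $K$ was left open.

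Uniform convergence does not settle this. Bounds for agreement-based co-training [5] concern a different objective. Bounds for estimating a joint distribution by co-clustering [6] pay for each of the $K^2$ cells of the table of outputs. Indeed, on $m$ examples the empirical information has a bias of order $K^2/m$ [7], and estimating the entropy of a general table takes of order $K^2/\ln K$ examples [8]. Optimizing the weights adds further spurious structure, as is known from projection pursuit [9,10]. In particular, examples can be piled onto a single value of a projection [11].

I shall show that these effects, although large, are nearly the same for good and bad students. For $K=O(\sqrt N)$ the over-fitting is benign in the sense of Ref. [12]: the empirical information diverges with $K$, yet its maximizer learns from $O(N)$ examples. For larger $K$ the true cost is $K\sqrt N$ rather than $K^2$. This scale has a counterpart in testing independence in a $K\times K$ table with error probability $e^{-N}$, which takes of order $N+K\sqrt N$ samples [13].

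I first state a bound for general networks, then specialize to perceptrons and formulate the threshold. Its two sides are proved in Section IV, and the general bound in the Appendix.

## II. General Characteristics

The data model is that of Ref. [4]. A label $\tau\in\{1,\dots,k\}$, $k\ge2$, is drawn with probabilities $z_j\ge z>0$. Given the label, the signals $X_1$ and $X_2$ are independent, and each determines it: $\tau=\tau_1(X_1)=\tau_2(X_2)$. So the joint law has density $\delta_{\tau_1,\tau_2}/z_{\tau_1}\le 1/z$ with respect to the product of its marginals.

A student computes a real field $f_i\in\mathcal F_i$ and quantizes it with freely adjustable biases,

$$\sigma_i(x)=\sum_{l=1}^{K-1}\Theta\big(f_i(x)-\lambda_i^l\big).$$

Up to the naming of classes, the teacher $\tau_i$ is a network of the same kind with $k\le K$ classes, and its field has no atoms. Let $d$ bound the VC dimension of the comparisons $(x,x')\mapsto\Theta(f(x)-f(x'))$, $f\in\mathcal F_i$. For perceptrons $d=N$. For ReLU networks one can take $d$ of order (depth) $\times$ (number of weights), up to a logarithm [14]. The usual measurability conditions are assumed.

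The training set $\mathbb D$ consists of $m$ independent pairs $(X_1^\mu,X_2^\mu)$. A student pair $\sigma$ sorts them into a table with cell counts $n_{uv}$, row sums $a_u$ and column sums $b_v$. Learning means maximizing

$$W(\sigma)=mI(\mathbb D,\sigma)=\sum_{u,v}n_{uv}\ln\frac{m\,n_{uv}}{a_ub_v}.$$

Output labels have no fixed meaning, so the generalization error is

$$\epsilon(\sigma_i)=\min_\phi\operatorname{Prob}\big[\phi(\sigma_i(X_i))\ne\tau\big],\qquad \epsilon(\sigma)=\max_i\epsilon(\sigma_i),$$

where $\phi$ maps outputs to labels. Constants $C,c>0$ may change from line to line. They depend only on the $z_j$ and, in Theorem 2, on $A$ or $\gamma$.

**Theorem 1.** *With probability at least $1-C/m$, every maximizer of $W$ satisfies*

$$\epsilon(\sigma)\le C(\ln m)^C\,\frac{d+K\sqrt{d+K}}{m}.$$

*With the same probability, every maximizer among the pairs whose outputs agree on all of $\mathbb D$ satisfies $\epsilon(\sigma)\le C(d+K)\ln m/m$.*

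The first bound is informative even for $m\ll K^2$, when almost all cells are empty and $I(\mathbb D,\sigma)$ is far from the true information. The second is a short counting argument in the spirit of Ref. [5], included for comparison.

Some notation is needed. An extra index $j$, as in $n_{uvj},a_{uj},b_{vj}$, restricts a count to the $m_j$ examples with label $j$. Outside an event of probability $ke^{-mz/8}$ we have $m_j\ge mz_j/2$ for all $j$, and I assume this where needed. Empirical entropies carry a hat, and $\hat H=\hat H(\tau)$. Set

$$\nu_{uvj}=\frac{a_{uj}b_{vj}}{m_j},\qquad W_\tau=\sum_{u,v,j}n_{uvj}\ln\frac{n_{uvj}}{\nu_{uvj}},\qquad \mathrm{err}_u=a_u-\max_ja_{uj}.$$

Thus $W_\tau/m$ is the empirical conditional information of the outputs given $\tau$. Further, $\mathrm{err}(\sigma_1)=\sum_u\mathrm{err}_u$ counts the training errors of the best $\phi$. The entropy of a distribution is at least one minus its largest weight, so $\mathrm{err}(\sigma_1)\le m\hat H(\tau|\sigma_1)$. The chain rule then gives

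$$W(\sigma)\le m\hat H-\mathrm{err}(\sigma_1)+W_\tau(\sigma).\tag{1}$$

Finally, put $a=m/K$, $x_u=a_u/a$, $y_v=b_v/a$ and $\pi(x)=x\ln x-x+1\ge0$. Counting empty rows and columns as well,

$$G(\sigma):=W(\sigma)-m\ln\frac{K^2}{m}=\sum_{u,v}n_{uv}\ln n_{uv}-a\sum_u\pi(x_u)-a\sum_v\pi(y_v).\tag{2}$$

So the objective rewards examples for sharing a cell, and penalizes rows and columns of unequal size.

## III. Statistical Physics

Now let students and teachers be perceptrons, with fields $J_i\cdot x$ and $B_i\cdot x$ for unit vectors $J_i,B_i\in\mathbb R^N$. Write $\alpha=m/N$.

**Theorem 2.**

*(a) Let $X_1,X_2$ have any densities, and let $k\le K\le A\sqrt N$. There is an $\alpha_0$ such that for $\alpha\ge\alpha_0$, with probability at least $1-Ce^{-N}$, every maximizer of $W$ satisfies*

$$\epsilon(\sigma)\le C\frac{\ln\alpha}{\alpha},\qquad \Big|I(\mathbb D,\sigma)-\hat H-\frac2\alpha\ln K\Big|\le C\frac{\ln\alpha}{\alpha}.$$

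*(b) Let $X_1,X_2$ each be standard Gaussian, and fix $\gamma<1$. There are constants $\alpha_0$, $R_0<1$ and $\epsilon_0>0$ with the following property. If $K\le N^\gamma$ and $\alpha_0N\le m\le K\sqrt N$, then with probability tending to one as $N\to\infty$, every maximizer of $W$ satisfies*

$$|J_i\cdot B_i|\le R_0,\qquad \epsilon(\sigma_i)\ge\epsilon_0,\qquad i=1,2.$$

Consequently, for Gaussian inputs, any sequence $k\le K\le N^\gamma$ and any choice of maximizer,

$$\lim_{\alpha\to\infty}\limsup_{N\to\infty}\mathbb E\,\epsilon(\sigma)=0\quad\text{if and only if}\quad K=O(\sqrt N).$$

For $\alpha_0\sqrt N\le K\le N^\gamma$, the two theorems together show that the number of examples needed is $K\sqrt N$ up to logarithmic factors. Note also that the true information of a student pair never exceeds $H(\tau)$. So in (a) the gap between empirical and true information diverges with $K$, and the result cannot follow from uniform convergence of $I$.

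The main obstacle, as in Ref. [4], is that the Gibbs weight of $W$ does not factorize over the examples. It can, however, be handled cell by cell. Permuting the second inputs at random within each class leaves the law of $\mathbb D$ unchanged. We may therefore fix the labels and the inputs and regard only the *pairing* as random. For given students the margins $a_{uj},b_{vj}$ are then fixed.

**Lemma.** *Under the random pairing, the $n_{uvj}$ are distributed as independent Poisson variables with means $\nu_{uvj}$, conditioned on having these margins. The conditioning event has probability at least $(e^2m)^{-kK}$, and each table has conditional probability at most $(e^2m)^{kK}e^{-W_\tau}$.*

*Proof.* On tables with the given margins, both laws are proportional to $1/\prod n_{uvj}!$. Let $p(n)=n^ne^{-n}/n!$, so that $p(0)=1$ and $1/(e\sqrt n)\le p(n)\le1$ for $n\ge1$. The Poisson probability of such a table is $e^{-W_\tau}\prod p(n_{uvj})$. The Poisson probability of the margins of class $j$ is $\prod_up(a_{uj})\prod_vp(b_{vj})/p(m_j)$. ∎

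## IV. Learning Curves

### A. Below the threshold

To prove Theorem 2(a) it suffices to show that, with probability at least $1-Ce^{-N}$,

$$W(\sigma)\le m\hat H+2N\ln K+CN\ln\alpha-\tfrac1{12}m\,\epsilon(\sigma)\quad\text{for all }\sigma,\tag{3}$$

$$\max_\sigma W(\sigma)\ge m\hat H+2N\ln K-CN\ln\alpha.\tag{4}$$

The essential point is that the coefficients of $\ln K$ agree exactly.

**An annealed bound.** For each $\mu$ draw a ghost input, an independent copy of $X_1^\mu$ given its label. For a student $\sigma_1$ and a map $\phi$, let $t$ and $t'$ count the errors on the real and the ghost inputs. Exchange each real input with its ghost with probability $1/2$, and then choose the pairing at random. This preserves the joint law.

Fix the outputs on all inputs, and fix $\phi$. There are at most $\binom{m+kK^2}{kK^2}\le e^{CN\ln\alpha}$ tables, and $K\ln m\le CN\ln\alpha$. By the Lemma, the average of $e^{W_\tau}$ over pairings is at most $e^{CN\ln\alpha}$. The average of $e^{-t+t'/3}$ over exchanges is at most one, because $e^{-1}+e^{1/3}<2$.

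The outputs of a perceptron on at most $2m$ inputs are determined by the signs of at most $2mK$ linear forms in $N+K-1$ variables. By Sauer's lemma [15] there are at most $(2e\alpha K)^{N+K}$ possibilities for each view. There are $k^K$ maps $\phi$. Markov's inequality and a union bound give, with probability at least $1-e^{-N}$,

$$W_\tau-t+t'/3\le2N\ln K+CN\ln\alpha\qquad\text{for all }\sigma,\phi.$$

Choose $\phi$ to minimize $t$. By (1), $W\le m\hat H+2N\ln K+CN\ln\alpha-t'/3$.

For a student selected from $\mathbb D$, the count $t'$ is, given $\mathbb D$, a sum of independent indicators with mean at least $m\epsilon(\sigma_1)/2$. By Chebyshev's inequality, $t'\ge m\epsilon(\sigma_1)/4-1$ with probability at least $1/2$. Apply this to a student violating (3), if there is one, and repeat for the second view. This proves (3).

**Piling near the teacher.** If $K<2k$, the teacher itself gives (4). Otherwise put $L=\lfloor K/2k\rfloor$. For large $\alpha_0$, every class has more than $2N+k$ examples.

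Almost surely the following holds in each view: for every $J\neq0$, the $m$ fields $J\cdot X^\mu$ take at least $m-N+1$ distinct values. Otherwise $J$ would be orthogonal to $N$ differences $X^\mu-X^{\mu'}$ indexed by the edges of a forest. Such differences have a joint density, and so are almost surely linearly independent.

In the first view, number the classes in the order of the teacher's field. Consider the cone of all $(J,\kappa_1,\dots,\kappa_{k-1})$ with

$$\kappa_{j-1}\le J\cdot X_1^\mu\le\kappa_j\quad\text{for all examples of class }j,$$

where $\kappa_0=-\infty$ and $\kappa_k=\infty$. This cone contains the teacher. In it, $J=0$ forces $\kappa=0$, and for $J\ne0$ no class can lie on a single level. Hence the cone is pointed, and on an extreme ray we have $J\ne0$ and distinct $\kappa_j$.

On that ray, $N+k-2$ linearly independent constraints are tight. The corresponding set $S_1$ of examples lies on $k-1$ levels. This uses up all $N-1$ permitted coincidences, so there are no others. Repeat the construction in the second view, omitting the constraints of the examples in $S_1$. This gives a set $S_2$ of the same size, disjoint from $S_1$.

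In view $i$, order the examples outside $S_i$ by their fields. Cut them into $L$ consecutive groups of size at most $\lceil m/L\rceil$, and call the group index the *color*. Give each example in $S_i$ the color it has in the other view.

The tight constraints are linearly independent. We can therefore perturb $(J_i,\kappa)$ so that each example in $S_i$ lies above its $\kappa_j$ by an arbitrarily small amount proportional to its color. The order of the remaining examples is unaffected. Now place biases between the colors within each pile, around the piles, and between the groups. This needs at most $(k-1)L+L+k-1\le K$ output classes.

The output of student $i$ now determines a color $c_i$ and a guess $\phi_i$ of the label. Outside $S=S_1\cup S_2$ both guesses are correct, and on $S$ the two colors agree. Define

$$r(u,v)=\frac{m}{m_{\phi_1(u)}}\,\delta_{\phi_1(u),\phi_2(v)}+\frac L\alpha\,\delta_{c_1(u),c_2(v)}.$$

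Each color occurs at most $2\lceil m/L\rceil$ times in the first view, and $2N\le|S|\le CN$. So the mean of $r$ under the product of the empirical marginals satisfies

$$\bar r\le\sum_j\frac{(m_j+|S|)^2}{m\,m_j}+\frac4\alpha\le1+\frac C\alpha.$$

The variational inequality for relative entropy yields

$$W\ge\sum_{u,v}n_{uv}\ln r(u,v)-m\ln\bar r\ge m\hat H-CN+|S|\ln\frac L\alpha,$$

which proves (4). ∎

Thus classes of vanishing width, observed in Ref. [4] for $K=3$, let a student close to the teacher collect as much spurious information as any other, up to a term independent of $K$.

### B. Above the threshold

Put $\beta_0=\gamma/(1-\gamma)$ and $\nu_0=m/K^2$. The assumptions of Theorem 2(b) imply

$$N^{1-\gamma}\le a\le\sqrt N,\qquad\nu_0=a/K\le1/\alpha,\qquad\ln K\le\beta_0\ln a,\qquad m\le N^{3/2}.$$

Let $0<\theta<1$ be fixed. I shall show that, with probability tending to one,

$$\max_\sigma G(\sigma)\ge2N\ln a-CN,\tag{5}$$

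whereas every $\sigma$ with $J_1$ within distance $\theta$ of the line through $B_1$ has

$$G(\sigma)\le2N\ln a+CN-\frac{N-1}{\beta_0}\ln\frac1\theta.\tag{6}$$

Here $C$ is independent of $\theta$ and $\alpha$. For a small enough constant $\theta$ it follows that no maximizer is that close to the teacher, and the same holds in the second view. This gives $R_0=\sqrt{1-\theta^2}$.

The bound on the error follows as well. Given $J_i\cdot X_i\in[-1,1]$, the teacher's field is Gaussian with mean in $[-1,1]$ and standard deviation in $[\theta,1]$. It falls on each side of a bias of the teacher with probability bounded below, so every function of $J_i\cdot X_i$ has error at least a constant $\epsilon_0>0$.

**Proof of (5).** I use the second moment method, as was done for fixed target distributions in Ref. [10]. Let $\mathrm dJ$ be the uniform probability measure on pairs of unit vectors $J_i\perp B_i$. The components of $X_1$ and $X_2$ orthogonal to the teachers are independent standard Gaussians, and hence so are the fields $h_i=J_i\cdot X_i$.

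Put $n=2N-8$, $\eta=m^{-4}$ and $w=c_1/\alpha$, with a large constant $c_1$. Take $\alpha_0\ge2c_1$. Define

$$\mathcal A=\{|h_1|\le w,\ |h_1-h_2|\le\eta\},\qquad Z=\sum_{|T|=n}\int\mathrm dJ\prod_{\mu\in T}\mathbf 1\{(h_1^\mu,h_2^\mu)\in\mathcal A\}.$$

The probability $p$ of $\mathcal A$ is at least $cw\eta$. For two replicas with overlaps $q=(q_1,q_2)$, write $p^2r(q)$ for the probability that an example satisfies $\mathcal A$ in both. The overlaps have density at most $CN(s_1s_2)^{N-4}$, where $s_i=\sqrt{1-q_i^2}$.

For random $T,T'$ the size of $T\cap T'$ is hypergeometric. Convex functions of it have smaller mean than under the corresponding binomial law [16]. Hence

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le CN\int\mathrm dq\,(s_1s_2)^{N-4}\Big(1+\frac nm\big(r(q)-1\big)\Big)^n.$$

Suppose first that both $|q_i|\le1/2$. On $\mathcal A\times\mathcal A$, the ratio of the joint density of the fields to its value at $q=0$ is $1+\sum_iq_ih_ih_i'+O(|q|^2)$. Since $\mathcal A=-\mathcal A$, the linear term averages to zero, and $r\le1+C|q|^2$. The integrand is at most $\exp(-(N-4)|q|^2/2+CN|q|^2/\alpha)$. For large $\alpha_0$ this region contributes $O(1)$.

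In the remaining region put $s=\max_is_i$. Given the fields of one replica, $h_1'-h_2'$ has variance at least $s^2$, so $r\le C/(ws)$. Choose $c_1$ such that $rn/m\le1/(20s)$. The integrand is then at most

$$\big(\sqrt{s_1s_2}+1/20\big)^n\le\big((3/4)^{1/4}+1/20\big)^n,$$

which is exponentially small. Thus $\mathbb EZ^2\le C(\mathbb EZ)^2$.

Let $Z'\le Z$ count only those $(T,J)$ for which, in addition:

- no two examples have equal fields in either view;
- the $h_1^\mu$, $\mu\in T$, differ pairwise by more than $2\eta$;
- at most $8mw$ examples outside $T$ have $\min_i|h_i|\le2w$.

Given $J$ and the event on $T$, the first condition holds almost surely. The second fails with probability $O(n^2\eta/w)=o(1)$, and the third with probability at most $0.4$ by Markov's inequality. So $\mathbb EZ'\ge\mathbb EZ/2$, and $Z'>0$ with probability at least $c$.

Given such a pair $(T,J)$, choose biases so that all rows and columns have size $\lfloor a\rfloor$ or $\lceil a\rceil$. Since $\pi(x)\le(x-1)^2$, the penalties in (2) total at most $2K/a$. In each view $T$ lies among $CN$ consecutive examples, and it is ordered identically in the two views. It therefore occupies a monotone path of at most $CN/a$ cells. By convexity, $\sum n_{uv}\ln n_{uv}\ge n(\ln a-C)$.

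This proves (5) with probability at least $c$. Replacing one example changes $\max G$ by at most $C\ln m$. By the bounded differences inequality [17], $\max G$ lies within $N$ of its mean except with probability $2\exp(-cN^2/(m\ln^2m))\to0$. So (5) holds with probability tending to one.

**Proof of (6).** The plan is to smear out a given student at the scale $1/K$, as in PAC-Bayesian margin bounds [18], and to compare with a partition function on a fixed grid. With probability tending to one all $|X_i^\mu|^2\le4N$, and I assume this.

Divide the real line into $K$ *bins* of standard Gaussian mass $1/K$. Each has length at least $\sqrt{2\pi}/K$. Group consecutive bins into *blocks* of $L$, using an independent uniform offset in each view. The large constant $L\ge32$ will be fixed below. A *box* is a product of two blocks.

Replace $J_i$ by $J_i'=J_i+\xi_i/(K\sqrt N)$, with standard Gaussian vectors $\xi_i$. Each field then receives Gaussian noise of standard deviation at most $2/K$, and moves by at most two bins on average. Brackets $\langle\cdot\rangle$ denote the average over the $\xi_i$ and the offsets. For the perturbed fields let

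$$\Gamma=\sum_{\text{boxes}}F(n_{\rm box}),\qquad F(n)=n\ln\min(n,La)+C_1n\,\mathbf 1\{n\ge2\}.$$

*Step 1: from cells to boxes.* Each row $u$ of $\sigma$ is an interval of field values. Let $w_u$ be the number of bins it meets, and put $\Omega_u=\max(w_u,x_u)$. Call the row *wide* if $\Omega_u>L/8$. Define $w'_v$, $\Omega'_v$ and wide columns likewise.

Since $F(n)/n$ is increasing, we can bound $\Gamma$ from below by treating the examples of each cell separately. Consider a cell $(u,v)$ with $n\ge2$ examples, of which a fraction $P(b)$ lands in box $b$. Let $\ell(b)$ be the $\ell^1$ distance, counted in blocks, from $b$ to the boxes meeting the cell. Then

$$\sum_b2^{-\ell(b)}\le(4+w_u/L)(4+w'_v/L),\qquad\Big\langle\sum_bP(b)\ell(b)\Big\rangle\le4.$$

On replacing $\ln n$ by $\ln\min(nP(b),La)$, the loss per example is at most

$$\sum_bP(b)\ln\Big(\frac1{P(b)}+\frac n{La}\Big)\le\ln2\sum_bP(b)\ell(b)+\ln\Big(\sum_b2^{-\ell(b)}+\frac{x_u}L\Big),$$

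by Jensen's inequality. Its average is at most $4+\ln(4+\Omega_u/L)+\ln(4+\Omega'_v/L)$.

If neither the row nor the column is wide, this is at most $7$. Two examples of such a cell end up, on average, at most $L/8+4\le L/4$ bins apart in each view. They share a box with probability at least $1/2$, and so the choice $C_1=14$ compensates the loss.

Otherwise we charge the loss to whichever of the row and the column are wide. With an absolute constant $C_2\ge3$,

$$\sum_{u,v}n_{uv}\ln n_{uv}\le\langle\Gamma\rangle+a\sum_{u\text{ wide}}x_u\Big(\ln\frac{\Omega_u}L+C_2\Big)+\text{the same for columns}.$$

Call a wide row *deserted* if $w_u>4x_u$. For a wide row which is not deserted, $\Omega_u\le4x_u$, and its summand is at most $\pi(x_u)$ once $L\ge4e^{C_2+1}$. For a deserted row, the inequality $x\ln(y/x)\le y/e$ bounds its summand by $\pi(x_u)+e^{C_2}w_u/L$.

Let $\Lambda_1$ be the sum of $w_u$ over deserted rows, and define $\Lambda_2$ likewise for columns. Note that $\Lambda_i\le2K$. Put $\delta=1/(16\beta_0)$ and take $L\ge4e^{C_2}/\delta$. Then (2) gives

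$$G(\sigma)\le\langle\Gamma\rangle+\tfrac14\delta a(\Lambda_1+\Lambda_2).\tag{7}$$

*Step 2: deserted rows.* Discard the first and last of the $w_u$ bins meeting a deserted row. The rest lie inside the row. Let $\chi_u=-1$ on the two outermost of these, $\chi_u=+1$ on the bins between them, and $\chi_u=0$ elsewhere.

A bin is at least $1.25$ noise standard deviations long. By log-concavity of the Gaussian tail, a field starting outside the row is at least as likely to land in the nearer negative bin as anywhere beyond it. Hence $\langle\sum_\mu\chi_u(J_1'\cdot X_1^\mu)\rangle\le a_u\le aw_u/4$.

Let $\chi^{(1)}$ be the sum of the $\chi_u$, and define $\chi^{(2)}$ likewise for columns. By (7),

$$G(\sigma)\le\langle\Phi\rangle,\qquad\Phi=\Gamma+\delta\sum_i\Big(\frac{a\Lambda_i}2-\sum_\mu\chi^{(i)}(J_i'\cdot X_i^\mu)\Big).\tag{8}$$

Apart from $J'$ and the data, $\Phi$ depends only on the offsets, the $\chi^{(i)}$ and the $\Lambda_i$. There are at most $C^K\le C^N$ choices of these.

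*Step 3: an exponential moment.* Fix one such choice, a number $\beta\in[1,\beta_0]$, and vectors $J'_i$ whose norms are within $2/K$ of one. The probability that $J_i'\cdot X_i$ falls in an interval differs from its standard Gaussian mass by $O(1/K)$, with an absolute constant. So for large $L$,

$$K\,\mathbb E\chi^{(i)}\ge\tfrac34\Lambda_i,\qquad K\,\mathbb E(\chi^{(i)})^2\le2\Lambda_i.$$

This fixes $L$. To bound $\mathbb Ee^{\beta\Phi}$, make the number of examples Poisson with mean $m$, at the cost of a factor $e\sqrt m$. The terms in $\Phi$ other than $\Gamma$ tilt the intensity of the examples by $e^{-\beta\delta(\chi^{(1)}+\chi^{(2)})}$, and contribute the factor

$$\exp\Big(\tfrac12\beta\delta a(\Lambda_1+\Lambda_2)+m\,\mathbb E\big[e^{-\beta\delta(\chi^{(1)}+\chi^{(2)})}-1\big]\Big)\le1.$$

Here I used $e^{-x}-1\le-x+x^2$ for $|x|\le1$, and $\beta\delta\le1/16$.

Under the tilted intensity the box counts are independent Poisson variables. Their means are at most $C\nu_0$, because the joint density is at most $1/z$ times the product of the marginals. Using $n!\ge(n/e)^n$, each box contributes at most

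$$1+\sum_{n\ge2}\big(C_3\nu_0\min(n,La)^{\beta-1}\big)^n,$$

with $C_3\ge1$ independent of $\beta$. Now choose $\beta$ by

$$\beta\ln a=\ln K-\ln(2C_3L^{\beta_0}).\tag{9}$$

Since $K/a\ge\alpha_0$, this $\beta$ lies in $[1,\beta_0]$ for large $\alpha_0$. Each base in the sum is then at most $1/2$, so the sum is at most

$$(C_3\nu_0)^2\sum_{n\ge2}n^{2\beta_0}2^{2-n}\le C\nu_0^2.$$

There are at most $K^2$ boxes, and $K^2\nu_0^2=a^2\le N$. This is where the assumption $m\le K\sqrt N$ is decisive. We obtain $\mathbb Ee^{\beta\Phi}\le e^{CN}$.

*Step 4: the volume near the teacher.* Let $\mathcal R$ be the set of $J'$ with norms as above and with $J_1'$ within $2\theta$ of the line through $B_1$. Its Lebesgue volume is at most $\theta^{N-1}(C/N)^N$. By Markov's inequality, with probability at least $1-e^{-N}$ and for all choices in Step 2,

$$\int_{\mathcal R}e^{\beta\Phi}\,\mathrm dJ'\le\theta^{N-1}(C/N)^N.$$

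Let $\sigma$ be as in (6), and condition on $|\xi_i|\le2\sqrt N$. This event has probability $1-e^{-cN}$ and $|\Phi|\le Cm\ln m$, so $\langle\Phi\rangle$ changes by $o(1)$. Now $J'$ lies in $\mathcal R$ and has density at most $(K^2N)^N$. Jensen's inequality gives

$$\beta\langle\Phi\rangle\le2N\ln K+(N-1)\ln\theta+CN.$$

Together with (8) and (9) this proves (6), and hence Theorem 2(b). ∎

## V. Conclusion

Choosing too many classes is harmless over a wide range and then abruptly becomes fatal. For $K=O(\sqrt N)$ the slowing down anticipated in Ref. [4] remains bounded, because the capacity added by the extra classes is spent on piling whether or not the student follows the teacher. For larger $K$, the teacher is visible only through the roughly $m^2/K^2$ pairs of examples which share a cell. This signal must exceed the entropy of order $N$ that a student gives up by aligning with the teacher.

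The results also give a precise value to the regularization proposed in Ref. [4]. Below the threshold, $O(N)$ examples suffice without it. For $K=N^\gamma$ with $1/2<\gamma<1$, it lowers the number needed from order $N^{\gamma+1/2}$ to $O(N\ln N)$.

Some limitations remain. The results concern exact maximizers and the ideal data model, with the number of true classes held fixed. The constants are not optimized. Theorem 2(b) shows that the overlap stays away from one, but not that it vanishes. Above the threshold, the upper and lower bounds on the number of examples differ by a power of $\ln N$.

## Appendix

The goal is to prove Theorem 1. Put $D=d+K$ and $\rho=\min(a,K)$, and write $x\lesssim y$ for $x\le C(\ln m)^Cy$. For the first bound we may assume that $D+K\sqrt D\le m/(C\ln m)^C$, since otherwise it is trivial.

By Sauer's lemma, a network labels $n$ points in at most $(n^2+1)^d(n+1)^K$ ways. The relative deviation bound [15] states that, for a class with at most $\Pi$ error patterns on $2m$ points, the true error exceeds twice the empirical error plus $x$ for some member with probability at most $4\Pi e^{-mx/8}$. So with probability at least $1-1/m$, for all students,

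$$m\,\epsilon(\sigma_1)\le2\,\mathrm{err}(\sigma_1)+CD\ln m.\tag{10}$$

By symmetry between the views it remains to bound $\mathrm{err}(\sigma_1)$. From now on only the pairing is random. There are at most $m^{CD}$ pairs of labelings.

**Students which agree.** Fixed labelings agree on all pairs with probability at most

$$\prod_j\frac{\prod_ua_{uj}!}{m_j!}\le(m+1)^{kK}e^{-m\hat H(\sigma_1|\tau)}.$$

So with probability at least $1-1/m$, all agreeing students have $m\hat H(\sigma_1|\tau)\le CD\ln m$. For them $W=m\hat H(\sigma_1)$, and the teachers are admissible. A constrained maximizer thus has $\hat H(\sigma_1)\ge\hat H(\tau)$, whence

$$\mathrm{err}(\sigma_1)\le m\hat H(\tau|\sigma_1)\le m\hat H(\sigma_1|\tau)\le CD\ln m.$$

With (10) this proves the second claim.

**The mean score.** For $n$ Poisson with mean $\nu$, define

$$g(\nu)=\mathbb E\,n\ln n=\nu h(\nu),\qquad h(\nu)=\mathbb E\ln(1+n),\qquad\psi(\nu)=h(\nu)-\ln\nu.$$

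The function $g$ is convex, and $0\le\psi\le\ln(1+1/\nu)$ by Jensen's inequality. We have $h'=\mathbb E\ln(1+\frac1{n+1})$. The bounds $\frac x{1+x}\le\ln(1+x)\le x-\frac{x^2}4$ on $[0,1]$ then give

$$h'\ge\frac1{\nu+2},\qquad-\psi'\ge\frac{e^{-\nu}}\nu+\frac1{4(1+\nu)^2}\ge\frac c{\nu(1+\nu)}.$$

It follows that $\nu\psi\le1$ and, for $\nu\ge1/m$,

$$\frac c{1+\nu}\le\psi(\nu)\lesssim\frac1{1+\nu},\qquad\psi(2\nu/3)-\psi(\nu)\ge\frac c{1+\nu}.\tag{11}$$

A *profile* is any pair of nonnegative integer arrays $a_{uj},b_{vj}$ with $\sum_ua_{uj}=\sum_vb_{vj}=m_j$. A row or column is *pure* if it involves a single class, and a profile is pure if all its rows and columns are. With $\nu_{uv}=\sum_j\nu_{uvj}$, define

$$M=\sum_{u,v}g(\nu_{uv})-\sum_ua_u\ln a_u-\sum_vb_v\ln b_v+m\ln m=U+V,$$

$$U=\sum_{u,v}\nu_{uv}\psi(\nu_{uv}),\qquad V=\sum_{u,v}\nu_{uv}\ln\frac{m\nu_{uv}}{a_ub_v}.$$

Under the distribution $\nu_{uvj}/m$, the indices $u$ and $v$ are independent given $j$. By data processing,

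$$V\le m\hat H-\sum_{u,v,j}\nu_{uvj}\ln\frac{\nu_{uv}}{\nu_{uvj}},\tag{12}$$

and $V=m\hat H$ for pure profiles.

Let $M^*=m\hat H+U^*$ be the maximum of $M$ over pure profiles with at most $K$ rows and $K$ columns. It is attained by a student pair $\sigma^*$ which uses the teachers' fields, as these have no ties. Taking $\lfloor K/k\rfloor$ nearly equal rows and columns per class shows that $U^*\ge c\rho K$.

Merging two pure rows of the same class costs at most their share of $U$, which is at most twice the number of columns. The same holds with rows and columns exchanged. Hence

$$M\le M^*+CK\quad\text{for pure profiles with at most }K+2k\text{ rows and columns}.\tag{13}$$

For a student pair set $\Delta=\max(M^*-M(\sigma),0)$. I shall prove that

$$\mathrm{err}(\sigma_1)\lesssim\frac K\rho(\Delta+K)\tag{14}$$

always holds, and that with probability at least $1-1/m$, for all $\sigma$,

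$$|W(\sigma)-M(\sigma)|\lesssim\sqrt{D(\rho^2+\Delta)}+D.\tag{15}$$

These suffice. Comparing a maximizer with $\sigma^*$ in (15) gives $\Delta\lesssim\rho\sqrt D+D$. Moreover $KD/\rho=\max(D,K^2D/m)\le D+K\sqrt D$. So (14) gives $\mathrm{err}(\sigma_1)\lesssim D+K\sqrt D$, and (10) completes the proof.

**Proof of (14).** The idea is to make the rows pure while keeping their sizes. Fix the columns and put $p_{vj}=b_{vj}/m_j$, so that $\sum_vp_{vj}=1$. Up to a constant, $M$ is the sum over rows of $\sum_vg(\nu_{uv})-a_u\ln a_u$. A pure row of class $j$ and size $y$ contributes $y\,s_j(y)$, where

$$s_j(y)=\sum_vp_{vj}\big[\psi(yp_{vj})+\ln p_{vj}\big]$$

is decreasing in $y$. By convexity of $g$, row $u$ contributes at most $\sum_ja_{uj}s_j(a_u)$. If the columns are pure and at most $2K$ in number, the slack in this bound is

$$\begin{aligned}\sum_{j,v}a_{uj}p_{vj}\big[h(a_up_{vj})-h(a_{uj}p_{vj})\big]&\ge\sum_ja_{uj}(a_u-a_{uj})\sum_v\frac{p_{vj}^2}{a_up_{vj}+2}\\&\ge\frac{a_u\,\mathrm{err}_u}{a_u+4K},\end{aligned}$$

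where the last step uses the Cauchy–Schwarz inequality.

Now maximize $\sum y_{uj}s_j(a_u)$ over nonnegative arrays with $\sum_jy_{uj}=a_u$ and $\sum_uy_{uj}=m_j$. This transportation problem has an integer optimum with at most $K+k-1$ nonzero entries. Turn each entry into a pure row. Since $s_j(y_{uj})\ge s_j(a_u)$, the value of $M$ increases by at least the total slack.

Apply this construction first to the columns of $\sigma$, where we only use that $M$ does not decrease, and then to its rows. The result is a pure profile $\mathcal P$ with $M(\mathcal P)\ge M(\sigma)$, and (13) gives

$$\sum_u\frac{a_u\,\mathrm{err}_u}{a_u+4K}\le\Delta+CK.\tag{16}$$

This controls the errors except in very small rows. Let $r$ be the number of nonempty rows of $\sigma$ of size at most $t=\rho/(C'\ln m)^{C'}$, with $C'$ large. I claim that $r\rho\lesssim\Delta+K$. If $\Delta\ge U^*/4$ this is clear, so assume otherwise.

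The profile $\mathcal P$ has at least $r$ rows of size at most $t$. Merge $r$ of them, class by class, into at most $k$ rows. By (11) the loss in $U$ is $\lesssim rt$, and for large $C'$ we still have $U\ge U^*/2$.

Next select the $r$ rows with the largest shares of $U$, or all rows if there are fewer. They carry at least $rU^*/(6K)\ge cr\rho$, of which rows of size one carry $\lesssim K$. Halve each selected row of size at least two. Each part has at most $2/3$ of the original size, so by (11) the gain is at least a fraction $c/\ln m$ of that row's share.

The final profile has at most $K+2k$ rows. Thus (13) gives $r\rho\lesssim\Delta+K+rt$, with constants independent of $C'$. For large $C'$ the last term can be absorbed, which proves the claim. By (16),

$$\mathrm{err}(\sigma_1)\le rt+(1+4K/t)(\Delta+CK),$$

and (14) follows.

**Proof of (15).** We have $W-M=\sum_{u,v}[n_{uv}\ln n_{uv}-g(\nu_{uv})]$. By the Lemma and a union bound, we may treat the counts as independent Poisson variables, provided each estimate fails with probability at most $m^{-CD}$ for a sufficiently large $C$. We may also use identities which hold when the margins are correct.

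Say that a centered variable $\xi$ has *proxy* $v$ if $\ln\mathbb Ee^{t\xi}\lesssim t^2v$ for $|t|\le(C\ln m)^{-C}$. By Chernoff's bound, a sum of independent such variables is $\lesssim\sqrt{D\sum v}+D$ in absolute value, with the required probability.

Write $\mathrm{dev}=n\ln(n/\nu)-n+\nu$, so that

$$n\ln n-g(\nu)=(\mathrm{dev}-\mathbb E\,\mathrm{dev})+(n-\nu)(1+\ln\nu).\tag{17}$$

The Poisson tail bounds give $\operatorname{Prob}[\mathrm{dev}\ge x]\le2e^{-x}$, so the first term has proxy $1$.

Suppose first that $m>zK^2/60$, so that $K\le C\rho$. Both $1$ and $\ln\nu_{uvj}$ are sums of a function of $(u,j)$ and a function of $(v,j)$. When the margins are correct, the second terms in (17) therefore add up to

$$\sum_{u,v,j}(n_{uvj}-\nu_{uvj})\ln\frac{\nu_{uv}}{\nu_{uvj}}.$$

The logarithms lie in $[0,2\ln m]$. The total proxy of this sum is thus $\sum\nu_{uvj}\ln(\nu_{uv}/\nu_{uvj})$. By (12) this is at most $m\hat H-V\le\Delta+U\le\Delta+K^2$, and (15) follows.

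Now suppose that $m\le zK^2/60$, so that $\rho=a$. The variable $n\ln n-g(\nu)$ has proxy $\nu^2/(1+\nu)$. For $\nu\ge1$ this follows from (17). For $\nu<1$ it follows from $\mathbb E[(n\ln n)^2n^{n/2}]\le C\nu^2$. It remains to bound $Q=\sum\nu_{uv}^2/(1+\nu_{uv})$.

Put $\eta=6m/(zK^2)\le1/10$, so that $3\nu_{uv}\le\eta x_uy_v$. We use three elementary inequalities:

$$g(\nu)+\frac{\nu^2}{1+\nu}\le\nu\ln(1+3\nu),$$

$$\ln(1+\eta xy)\le\tfrac12\ln(1+\eta x^2)+\tfrac12\ln(1+\eta y^2),$$

$$\tfrac x2\ln(1+\eta x^2)\le\pi(x)+C\eta.$$

The first follows from $h\le\ln(1+\nu)$ and $\ln(1+2s)\ge s$ on $[0,1]$. The second is Cauchy–Schwarz. For the third, the left side is at most $C\eta$ when $x\le e^2$, and at most $x(\ln x-1)$ when $x\ge e^2$. Since $\sum_v\nu_{uv}=a_u$ and $\sum_u\nu_{uv}=b_v$, expanding $M$ as in (2) gives

$$M+Q\le m\ln(K^2/m)+Ca^2.$$

On the other hand, since $a\le K$, there is a pure profile with exactly $K$ rows and $K$ columns, all of size $a+O(1)$. As $g\ge0$, it shows that $M^*\ge m\ln(K^2/m)-CK$. Hence $Q\le\Delta+C(a^2+K)$. This proves (15), and with it Theorem 1. ∎
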